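# Fixed Share is Nearly Optimal for Adaptive Regret in Every Mixable Game

Claude

*Autonomous unpublished manuscript*

## Abstract

For the mix loss, Adamskiy, Koolen, Chernov and Vovk (2016) proved that every adaptive regret guarantee is dominated by the guarantee of an instance of Fixed Share. They left lower bounds for general mixable losses as an open problem. We extend their theorem to every mixable game with a compact prediction space. Given any algorithm, we construct one instance of Fixed Share whose guarantee matches it on all intervals at once, up to an explicit correction. The correction is determined by the classical minimax regret for two experts, and it is uniform in the number of experts.

We show that a correction is necessary, and we characterise the games in which Fixed Share is optimal up to an additive constant on long intervals. The square loss and the Brier loss are among them. For these two losses the result covers every interval on which the guarantee is below the square root of the length. For the square loss this threshold has the best possible order.

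**Keywords:** online learning, adaptive regret, mixability, Fixed Share, lower bounds

## 1. Introduction

In prediction with expert advice, Learner forecasts a sequence of outcomes after hearing the forecasts of $N$ experts. If the loss function is $\eta$-mixable, the Aggregating Algorithm (Vovk, 1990) keeps Learner's total loss within $(\ln N)/\eta$ of that of every expert. With the largest admissible $\eta$ this bound cannot be improved (Haussler et al., 1998; Vovk, 1998).

Adaptive regret (Littlestone and Warmuth, 1994; Hazan and Seshadhri, 2009) makes the same comparison on each interval $I=[t_1,t_2]$. Write $L_I$ and $L^n_I$ for the losses of Learner and of expert $n$ on $I$. A guarantee $\phi$ is *realisable* if some algorithm ensures

$$L_I\le L_I^n+\phi(I)\qquad\text{for all data, experts } n\text{ and intervals } I. \tag{1}$$

Fixed Share (Herbster and Warmuth, 1998) with switching rates $\alpha=(\alpha_t)$ realises

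$$\psi_\alpha([t_1,t_2]):=\frac1\eta\Big(\ln\frac{N-1}{\alpha_{t_1}}-\sum_{t=t_1+1}^{t_2}\ln(1-\alpha_t)\Big). \tag{2}$$

The main theorem of Adamskiy et al. (2016) says that, for the mix loss, every realisable $\phi$ satisfies $\phi\ge\psi_\alpha$ for some $\alpha$. Their adversary uses infinite losses to exploit a small weight in a single round. No such move exists for a loss like the square loss, and they posed lower bounds for mixable losses as an open problem.

The other results we know of concern particular rates. Merhav (1993) gives a lower bound for piecewise stationary sources under logarithmic loss. For continuous comparator classes, Li and Zhang (2026) give a lower bound of order $\ln|I|$ under strong convexity, and Zhang et al. (2026) derive upper bounds from Fixed Share. These results do not describe the possible trade-offs between intervals.

**Our results.** We answer the question of Adamskiy et al. in three steps.

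1. In every mixable game, every realisable guarantee is dominated by a Fixed Share guarantee up to an explicit correction (Theorem 8). We assume no smoothness or boundedness of the loss, and no regularity of the guarantee.
2. On long intervals the correction is sharp, including its leading coefficient (Theorem 12). It is bounded exactly when a series of two-expert regrets converges (Corollary 13).
3. The series converges for the square, Brier and logarithmic losses. We also exhibit a mixable game where it diverges, so that the guarantees (2) can be beaten by an unbounded amount.

In simplified form, for every realisable $\phi$ there is one $\alpha$ such that, on all intervals,

$$\phi(I)\ge(1-\delta)\min\{\psi_\alpha(I),\,c|I|\}-C\qquad\text{in every mixable game,} \tag{3a}$$

$$\phi(I)\ge\min\{\psi_\alpha(I),\,\sqrt{|I|}\}-C\qquad\text{for the square and Brier losses.} \tag{3b}$$

In (3a), $\delta\in(0,1)$ is arbitrary, and $c,C>0$ depend only on $\delta$ and the game. In (3b), $C$ is an absolute constant. Some truncation by length is unavoidable, since with a bounded loss every algorithm has regret $O(|I|)$.

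**Outline.** Section 2 fixes the setting. Section 3 builds a randomised adversary out of two-expert games. Section 4 uses it to prove the lower bound, and then shows when that bound is tight. Supporting proofs are in the appendices.

## 2. Setup

A game consists of a nonempty outcome set $\Omega$, a compact prediction space $\Gamma$ and a loss $\lambda:\Gamma\times\Omega\to(-\infty,\infty]$. We assume that $\lambda$ is lower semicontinuous in the prediction, and that some prediction $\gamma_0$ has finite loss on every outcome. The game is played with $N\ge2$ experts.

> **Protocol 1** Prediction with expert advice
>
> In each round $t=1,2,\dots$
> 1. the experts reveal $\gamma^1_t,\dots,\gamma^N_t\in\Gamma$;
> 2. Learner chooses $\gamma_t\in\Gamma$;
> 3. the outcome $\omega_t\in\Omega$ is revealed, and each prediction $\gamma$ is charged $\lambda(\gamma,\omega_t)$.

A function $f:\Omega\to[-\infty,\infty]$ is a *superprediction* if $\lambda(\gamma,\cdot)\le f$ for some $\gamma$. The game is $\eta$-*mixable* if $-\frac1\eta\ln\sum_nu^ne^{-\eta\lambda(\gamma^n,\cdot)}$ is a superprediction for all finite lists of predictions $\gamma^n$ and probabilities $u^n$. From now on $\eta>0$ is the supremum of such rates. We assume $\eta<\infty$, as otherwise regret zero is attainable. By compactness the game is $\eta$-mixable.

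**We multiply the loss by $\eta/\ln2$, so that $\eta=\ln 2$ and regret is measured in bits.** We write $\log$ for $\log_2$.

The *data* are the experts' predictions and the outcomes. An *algorithm* maps the data seen so far to a prediction. Its regret to expert $n$ on $I$ is $L_I-L^n_I$, which we consider only when $L_I^n<\infty$. Candidate guarantees take values in $(-\infty,\infty]$.

Two observations will be used repeatedly. First, the set of algorithms is a power of $\Gamma$, hence compact, and each constraint in (1) defines a closed subset. Second, in an *idle round* the outcome is some fixed $\omega$ and all experts predict a minimiser of $\lambda(\cdot,\omega)$. Such a round cannot decrease any regret. Worst-case regrets are therefore nonnegative and nondecreasing in $t_2$.

We need two standard algorithms. The Aggregating Algorithm, with prior weights summing to at most one, has regret at most $\log(1/p)$ from round 1 onwards to an expert of weight $p$. Fixed Share starts from uniform weights, predicts by mixability, and updates

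$$u^n_{t+1}=\frac{\alpha_{t+1}}{N-1}+\Big(1-\frac{N\alpha_{t+1}}{N-1}\Big)\frac{u_t^n2^{-\lambda(\gamma^n_t,\omega_t)}}{\sum_ju_t^j2^{-\lambda(\gamma^j_t,\omega_t)}}.$$

Throughout, $\alpha_t\in[0,\frac{N-1}N]$ and $\alpha_1=\frac{N-1}N$.

**Fact 1** (Adamskiy et al., 2016, Theorem 4 and Fact 19) *Fixed Share realises $\psi_\alpha$.*

The terms $\alpha_t\prod_{s=t+1}^T(1-\alpha_s)$ telescope, so these guarantees satisfy

$$\sum_{t=1}^T2^{-\psi_\alpha([t,T])}\le\frac1{N-1}. \tag{4}$$

Our lower bound depends on the game only through the following quantities.

**Definition 2** *Let $\rho(m)$ be the minimax regret on $[1,m]$ against two experts, and let $\epsilon(m):=1-\rho(m)$. The* deficit *of the game is*

$$S(k):=\sum_{j=1}^k\epsilon(2^j-1).$$

*We also put $\Delta(k):=S(k)+2\log(1+S(k))$.*

By the observations above, $\rho(m)$ is attained by some algorithm, lies in $[0,1]$ and is nondecreasing in $m$. The next lemma is a version of a result of Watkins (see the appendix of Vovk and Zhdanov, 2009). Appendix B proves it under our assumptions.

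**Lemma 3** *We have $\epsilon(m)\to0$, and hence $\Delta(k)=o(k)$.*

## 3. Stochastic Adversaries for Mixable Games

We replace the one-round attack available for the mix loss by a random experiment. The experiment is short on average, but with probability $2^{-k}$ it gives one expert a lead of almost $k$ bits.

### 3.1 Sources

A *Bayes pair* $(P,\gamma)$ consists of a finitely supported distribution on $\Omega$ and a prediction minimising $\mathbb E_P\lambda(\gamma,\omega)$. The loss of $\gamma$ is finite on the support of $P$. The following property is well known (Chernov et al., 2010; Van Erven et al., 2015).

**Fact 4** *If $(P,\gamma)$ is a Bayes pair, then $\mathbb E_P\,2^{\lambda(\gamma,\omega)-\lambda(\gamma',\omega)}\le1$ for every $\gamma'\in\Gamma$.*

**Proof** Let $Z$ be the exponent. Mix $\gamma$ and $\gamma'$ with weights $1-s$ and $s$. Optimality of $\gamma$ gives $\mathbb E_P\log(1-s+s2^Z)\le0$ for $s\in[0,1)$. Now differentiate at $s=0$. ■

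A *source* of length $H$ specifies, for each of $H$ rounds and as a function of the earlier outcomes, a Bayes pair $(P,\gamma)$ and the experts' predictions. The outcome is drawn from $P$. A *path* is an outcome sequence of positive probability. The *gain* $X_I^n$ of expert $n$ is the loss of the Bayes predictions on $I$ minus $L^n_I$.

The next lemma is a pathwise form of minimax duality for regret (compare Abernethy et al., 2009; Foster et al., 2015). It is proved in Appendix A.

**Lemma 5** *A guarantee $\phi$ is not realisable if and only if there is a source such that, on every path, $X_I^n>\phi(I)$ for some $n$ and $I$. If $\phi$ is finite only on subintervals of $[1,H]$, the source can be taken to have length $H$.*

### 3.2 Trials

Our experiment has stages of growing length. List the positive integers in order, writing each power of two three times:

$$(e_j)_{j\ge1}=(1,1,1,2,2,2,3,4,4,4,5,6,7,8,8,8,9,\dots).$$

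Put $m_j:=2^{e_j}-1$ and $D_k:=m_1+\dots+m_k$. Let $D:=D_G$, where $G$ is a random integer with $\Pr(G\ge j)=2^{1-j}$ for $j\ge 1$. Finally, let

$$\tau(k,m):=\sum_{j=1}^k\min(m,m_j),\qquad g(k,m):=\sum_{j=1}^k\rho\big(\min(m,m_j)\big).$$

Thus $\tau(k,m)\le\min(km,D_k)$ and $g(k,m)\le k$.

**Lemma 6** *The following hold.*

*(a) $\sum_{d\ge1}\Pr(D>d)=2$.*

*(b) If $D_k>d\ge1$, then $2^{-k}\le\frac12\Pr(D>d)$.*

*(c) $g(k,m)\ge k\rho(m)-\Delta(k)-6$.*

**Proof** (a) An integer $e$ with $\lceil\log e\rceil=i$ first occurs at position $j=e+2i$, where $2^{e_j}2^{1-j}=2\cdot4^{-i}$. First occurrences therefore contribute $2+\sum_{i\ge1}2^{i-1}\cdot2\cdot4^{-i}=3$ to $\sum_j2^{e_j}2^{1-j}$. Repetitions contribute $\frac32\sum_{i\ge0}4^{-i}=2$. Hence $\mathbb ED=\sum_jm_j2^{1-j}=5-2=3$, and the sum in (a) is $\mathbb ED-1$.

(b) We have $\Pr(D>d)\ge\Pr(G\ge k)=2^{1-k}$.

(c) Write $S=S(k)$. Since $\epsilon$ is nonincreasing, $\epsilon(2^e-1)\le\min(1,S/e)$ for $e\le k$. As $e_j\le j$,

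$$\sum_{j\le k}\epsilon(m_j)\le S+2\sum_{i\ge0}\min(1,2^{-i}S)\le S+2\big(\log(1+S)+3\big),$$

where we split the sum at $i=\lceil\log(1+S)\rceil$. It remains to note that $\rho(\min(m,m_j))\ge\rho(m)-\epsilon(m_j)$. ■

A *trial* is a source with a single expert, the *challenger*, which may toss auxiliary coins and stop at a random time.

**Lemma 7** *Let $k,m\ge1$ and $r<g(k,m)$. There is a trial with the following properties.*

*(a) It lasts at most $\tau(k,m)$ rounds, and it lasts more than $d$ rounds with probability at most $\Pr(D>d)$.*

*(b) With probability at least $2^{-k}$, it lasts exactly $\tau(k,m)$ rounds and the challenger gains more than $r$.*

*(c) For any algorithm and any preceding data, let $Y$ be the algorithm's loss during the trial minus the loss of the Bayes predictions. Then $\mathbb EY\ge2\Pr(Y\le-2)$.*

**Proof** Choose $r_j<\rho(\min(m,m_j))$ with $r_1+\dots+r_k=r$. By Lemma 5 there is a two-expert source of length $\min(m,m_j)$ in which, on every path, some expert has total gain above $r_j$. One of the two experts achieves this with probability at least $1/2$.

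In stage $j$ we run this source, and the challenger follows that expert. Using a coin, we declare the stage successful on an event of probability exactly $1/2$ on which the gain exceeds $r_j$. The trial stops after the first unsuccessful stage, or after stage $k$. The number of stages is distributed as $\min(G,k)$, which gives (a). All stages succeed with probability $2^{-k}$, which gives (b).

For (c), Fact 4 and optional stopping give $\mathbb E2^{-Y}\le1$. Hence

$$\mathbb EY\ge\mathbb E\Big[Y+\frac{2^{-Y}-1}{\ln2}\Big].$$

The bracket is nonnegative. When $Y\le-2$ it is at least $3/\ln2-2>2$. ■

**Discussion.** A learner who must keep up with a successful challenger has to depart from the Bayes predictions, and part (c) prices this departure. The price plays the role of the switching rate. The underlying trade-off between reacting quickly and raising false alarms is familiar from change detection (Lorden, 1971).

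## 4. The Adaptive Regret of an Arbitrary Algorithm

Section 4.1 extracts switching rates from an arbitrary algorithm. Section 4.2 shows that the deficit appearing in the resulting bound can really be saved. Section 4.3 characterises optimality up to a constant and works out examples.

### 4.1 Every Guarantee is Nearly Dominated by Fixed Share

**Theorem 8** *Let $\phi$ be a realisable guarantee for $N\ge2$ experts. There are switching rates $\alpha_2,\alpha_3,\ldots\in[0,\frac1{32}]$ such that, for every interval $I$ and all integers $k\ge0$, $m\ge1$ with*

$$k\le\psi_\alpha(I)\qquad\text{and}\qquad2km\le|I|,$$

*we have*

$$\phi(I)\ge k-k\epsilon(m)-\Delta(k)-17. \tag{5}$$

Fix an algorithm realising $\phi$. Put $q:=\lfloor\log N\rfloor-1$, and divide the experts into two *teams* of at least $2^q$ members each. Call a round *paired* if team-mates make the same prediction in it. Let $\chi(I)\in[0,\infty]$ be the algorithm's worst-case regret on $I$, over data that are paired on $I$ and arbitrary before $I$.

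For each $t$, let $b_t$ be the least $k\ge1$ such that

$$g(k,m)>\chi\big([t,t+\tau(k,m)-1]\big)+2\qquad\text{for some } m, \tag{6}$$

with $b_t=\infty$ if there is none. Put $\beta_t:=2^{-b_t}$ and $\beta(J):=\sum_{t\in J}\beta_t$. Since $g(k,m)\le k$, we have $\beta_t\le1/8$.

The first lemma shows that the algorithm can be made to pay for the numbers $\beta_t$.

**Lemma 9** *Fix an interval $J$, any data before $J$, and a team. There are paired data on $J$ for which the regret on $J$ to that team is at least $\frac23(\beta(J)-1)$.*

**Proof** Call $t\in J$ *eligible* if $b_t<\infty$ and $J$ contains at least $D_{b_t}$ rounds from $t$ onwards. By Lemma 6(a,b), the other rounds have total $\beta$-mass at most $\frac12\sum_{d\ge1}\Pr(D>d)=1$.

For eligible $t$, take the trial of Lemma 7 with $k=b_t$, with $m$ as in (6), and with $r$ equal to the right-hand side of (6). If started at $t$, it ends within $J$. The given team plays the Bayes predictions, and the other team plays the challenger.

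On the event in Lemma 7(b), the challenger's gain $X$ exceeds $r$. The regret to the challenger during the trial is $X+Y$, and this is at most $r-2$ by the definition of $\chi$. So $Y<-2$ on this event. Lemma 7(c) gives $\mathbb EY\ge2\beta_t$, conditionally on everything before the trial.

We schedule non-overlapping trials so that one starts at each eligible round with probability exactly $1/3$. Suppose this has been arranged before round $t$. By Lemma 7(a), the probability that an earlier trial occupies round $t$ is at most

$$\frac13\sum_{d\ge1}\Pr(D>d)=\frac23.$$

So round $t$ is free with some probability $p\ge1/3$. If it is free and eligible, we start its trial with probability $1/(3p)$. Rounds outside trials are idle.

The given team always has finite loss. The expected regret to it is at least $\frac13\sum_{t\text{ eligible}}2\beta_t\ge\frac23(\beta(J)-1)$. Some realisation attains at least this value. ■

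The second lemma is the usual halving argument for classical regret (compare Haussler et al., 1998).

**Lemma 10** *Fix any past data, a team, an integer $0\le k\le q$ and $\delta>0$. Over the next $km$ rounds, the regret to some member of that team can be made larger than $k\rho(m)-\delta$.*

**Proof** The case $k=0$ is trivial. Otherwise start with $2^k$ members of the team. Divide them into halves which predict as two experts, and let all other experts copy the first half. By the definition of $\rho$, in $m$ rounds the regret to one half can be made larger than $\rho(m)-\delta/k$. Keep that half and repeat, $k$ times in all. ■

**Proof of Theorem 8** We define the switching rates, bound $\psi_\alpha$ from above, and then bound $\phi$ from below.

*The switching rates.* Cut time into consecutive *blocks*, ending each block as soon as its $\beta$-mass reaches $1$. A finite block has mass between $1$ and $9/8$. There may be a final infinite block, of mass at most $1$. Let $d_t\in\{1,2,\dots,\infty\}$ be the number of rounds from $t$ to the end of its block, inclusive. Set

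$$a_t:=\min\big\{b_t,\ \min\{k:D_k>d_t\}\big\},\qquad\alpha_t:=2^{-a_t-4}\quad(t\ge2),$$

where $\min\emptyset=\infty$. Since $a_t\ge1$, these rates are at most $1/32$. Lemma 6(b) gives $2^{-a_t}\le\beta_t+\frac12\Pr(D>d_t)$. So the sum of $2^{-a_t}$ over any block is at most $17/8$.

*The Fixed Share guarantee.* Suppose $I=[t_1,t_2]$ meets $h$ blocks. Since $-\log(1-x)\le2x$ on $[0,\frac12]$,

$$-\sum_{t=t_1+1}^{t_2}\log(1-\alpha_t)\le\frac{17h}{64}\le\frac h3.$$

Also $\log N<q+2$. Hence, both for $t_1=1$ and for $t_1>1$,

$$\psi_\alpha(I)\le(a_{t_1}-1)+q+7+\frac h3.$$

Let $k$ and $m$ be as in the theorem. Put $k_1:=\min(k,a_{t_1}-1)$ and $k_2:=\min(k-k_1,q)$. Then

$$0\le k-k_1-k_2\le7+\frac h3. \tag{7}$$

*The adversary.* Fix $\delta>0$. If $k_1\ge1$, then (6) fails for $k_1$ at time $t_1$, because $k_1<b_{t_1}$. So there are data, up to the end of the first $\tau(k_1,m)$ rounds of $I$, for which the regret on those rounds to every member of one team exceeds $g(k_1,m)-2-\delta$. If $k_1=0$, this holds for any data and either team. Fix these data and this team.

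As $k_1<a_{t_1}$, we have $\tau(k_1,m)\le D_{k_1}\le d_{t_1}$. The rounds used so far thus lie in the first block meeting $I$. The remainder $J$ of $I$ contains all blocks strictly between the first and the last, so $\beta(J)\ge h-2$. Moreover, $|J|\ge2km-k_1m\ge2k_2m$.

Cut $J$ into two consecutive, possibly empty, pieces of at least $k_2m$ rounds each, and treat them in chronological order.

- On a piece of largest $\beta$-mass, apply Lemma 9. The regret there to every member of the team is at least $\frac23\big(\frac{h-2}2-1\big)=\frac{h-4}3$.
- On the other piece, apply Lemma 10 with $k_2$ and fill up with idle rounds. The regret there to some member of the team exceeds $k_2\rho(m)-\delta$.

Both lemmas allow arbitrary past data, so either order is possible. Add the three regrets to the member selected by Lemma 10, and let $\delta\to0$. By Lemma 6(c), and then by (7) and $\rho(m)\le1$,

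$$\begin{aligned}\phi(I)&\ge g(k_1,m)-2+k_2\rho(m)+\frac{h-4}3\\&\ge(k_1+k_2)\rho(m)-\Delta(k)-8+\frac{h-4}3\\&\ge k\rho(m)-\Delta(k)-15-\frac43.\end{aligned}$$

This implies (5). ■

**Corollary 11** *The switching rates of Theorem 8 satisfy (3a) for every $\delta\in(0,1)$, with constants depending only on $\delta$ and the game.*

**Proof** By Lemma 3 we can fix $m$ with $\epsilon(m)\le\delta/2$, and $C'$ with $\Delta(k)\le\delta k/2+C'$ for all $k$. Apply (5) with $k=\lfloor\min\{\psi_\alpha(I),|I|/(2m)\}\rfloor$. ■

### 4.2 The Deficit Can Be Saved

Two comparators that start following the same expert at nearby times disagree only briefly. Choosing between them may therefore cost less than one bit. We exploit this using virtual specialists (Freund et al., 1997; Chernov and Vovk, 2009) arranged on dyadic intervals (compare Daniely et al., 2015). The result is an existence statement, and we make no claim about efficiency.

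**Theorem 12** *Let $B_1,B_2,\dots$ be disjoint intervals with $|B_i|=2^{K_i}$, and let $p_i>0$ satisfy $\sum_ip_i\le1$. Then the following guarantee is realisable:*

$$\phi([t_1,t_2])=\begin{cases}\log(N/p_i)+K_i-S(K_i)&\text{if } t_1\in B_i,\\ \infty&\text{if } t_1\notin\bigcup_iB_i.\end{cases}$$

**Proof** Suppose not, and take the source given by Lemma 5. Let $\sigma$ be the first round such that $X^n_{[s,\sigma]}>\phi([s,\sigma])$ for some $s$ and $n$. Keep the finitely many $B_i$ that meet the rounds of the source, and append idle rounds until these $B_i$ have ended.

The virtual expert $(s,n)$ copies expert $n$ in rounds $s\le t\le\sigma$, and plays the Bayes prediction otherwise. This is legitimate, because we know before round $t$ whether $t\le\sigma$. On every path, some virtual expert with $s\in B_i$ has total gain greater than $\log(N/p_i)+K_i-S(K_i)$.

For each $i$ and $n$, place the virtual experts $(s,n)$, $s\in B_i$, in order at the leaves of a complete binary tree. The leaves below a node of height $j$ agree outside a fixed stretch of $2^j-1$ rounds. Outside that stretch the node issues their common prediction, as do its children. Inside it, the node runs the minimax two-expert algorithm on its children.

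The total loss of this node exceeds that of either child by at most $\rho(2^j-1)$. So the regret of the root to any leaf is at most $\sum_{j\le K_i}\rho(2^j-1)=K_i-S(K_i)$.

Combine the roots by the Aggregating Algorithm with weights $p_i/N$. The resulting forecaster has strictly smaller total loss than the Bayes predictions on every path. This is impossible, since the Bayes predictions minimise expected loss. ■

For instance, take $N=2$, and let $R_K$ be the least regret that can be guaranteed on all intervals starting in $[1,2^K]$. By (4), every $\alpha$ has $\psi_\alpha([t,2^K])\ge K$ for some $t$. Extend this interval to the right and let $m\to\infty$ in Theorem 8. Together with Theorem 12 this gives

$$K-S(K)-2\log(1+S(K))-17\ \le\ R_K\ \le\ K-S(K)+1.$$

So in every game the term $\Delta(k)+17$ in (5) cannot be replaced by anything smaller than $S(k)-1$.

### 4.3 Optimal up to a Constant? A Criterion

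Following Adamskiy et al. (2016), call a sequence $a(t)$ *$O(1)$-realisable* if $\phi([t_1,t_2])=a(t_1)+C$ is realisable for some $C$. Their Corollary 16 shows that, for the mix loss, this is equivalent to $\sum_t2^{-a(t)}<\infty$. We can now say exactly which games inherit that criterion.

**Corollary 13** *Fix a mixable game and $N\ge2$. The following are equivalent.*

*(a) $S(\infty)<\infty$.*

*(b) There are a constant $C$ and a function $f(L)\to\infty$ such that every realisable $\phi$ admits an $\alpha$ with*

$$\phi(I)\ge\min\{\psi_\alpha(I),f(|I|)\}-C\qquad\text{for all } I. \tag{8}$$

*(c) A sequence $a(t)$ is $O(1)$-realisable if and only if $\sum_t2^{-a(t)}<\infty$.*

*When these hold, $C$ and $f$ can be chosen independently of $N$.*

**Proof** Assume (a). Let $f(L)$ be the largest integer $k\ge0$ for which some $m$ satisfies $2km\le L$ and $k\epsilon(m)\le1$. By Lemma 3, $f(L)\to\infty$. Apply Theorem 8 with $k=\lfloor\min\{\psi_\alpha(I),f(|I|)\}\rfloor$ and with the $m$ witnessing $f(|I|)$. This gives (8) with $C=\Delta(\infty)+19$.

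Assume (b), and let $a(t_1)+C'$ be realisable. Letting $t_2\to\infty$ in (8) shows that $\psi_\alpha([t,T])\le a(t)+C+C'$ for all $T\ge t$. By (4) the series converges. Conversely, if the series converges, Fact 1 with $\alpha_t=\min\{\frac12,2^{-a(t)}\}$ for $t\ge2$ shows that $a$ is $O(1)$-realisable. This proves (c).

Finally, suppose (a) fails. Partition time into intervals $B_i$ of lengths $2^{K_i}$ with $S(K_i)\ge i$, and take $p_i=2^{-i}$. Theorem 12 gives a realisable sequence $a(t)$ with $\sum_{t\in B_i}2^{-a(t)}\ge1/N$ for every $i$. So (c) fails. ■

For logarithmic loss on a finite outcome set, two experts who are certain of different outcomes show that $\rho(1)=1$. Thus $S\equiv0$.

For smooth games, $\eta$ is determined by comparing the curvature of the Bayes risk with that of the entropy (Van Erven et al., 2012). The next lemma, proved in Appendix B, gives a finite deficit when the two curvatures meet in a Hölder continuous way. We write $\mathrm{Ent}$ for Shannon entropy in bits.

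**Lemma 14** *Let $P_s=P_0+sv$, where $P_0$ is finitely supported and $v\neq0$ is a function on its support with sum zero. Suppose that*

$$F(s):=\mathrm{Ent}(P_s)-\min_\gamma\mathbb E_{P_s}\lambda(\gamma,\omega)$$

*is twice differentiable near $0$, with $F''(s)=O(|s|^\kappa)$ for some $\kappa\in(0,2]$. Then $\epsilon(m)=O(m^{-\kappa/2})$. In particular, $S(\infty)<\infty$.*

#### 4.3.1 Example 1: Square and Brier Losses

The square loss $(\gamma-\omega)^2$ on $[0,1]$ has $\eta=2$ (Haussler et al., 1998). The Brier loss $\sum_o(\gamma(o)-\mathbf 1_{\{o=\omega\}})^2$ on a finite set of at least two outcomes has $\eta=1$ (Vovk and Zhdanov, 2009).

**Corollary 15** *For the square and Brier losses, (8) holds with $f(L)=\sqrt L$ and an absolute constant $C$. For the square loss and any fixed $N\ge2$, it fails for every $C$ if $f(L)/\sqrt L\to\infty$.*

**Proof** Let $P_s$ give probabilities $\frac12\pm s$ to two outcomes, namely $0$ and $1$ for the square loss. In both games the rescaled Bayes risk is $(\frac12-2s^2)/\ln2$. Hence

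$$F''(s)\ln2=4-\frac1{1/4-s^2}=O(s^2).$$

Lemma 14 gives $\epsilon(m)\le A/m$ for an absolute constant $A$.

For $|I|\ge4$, put $k=\lfloor\min\{\psi_\alpha(I),\sqrt{|I|}\}\rfloor$. If $k\ge1$, take $m=\lfloor|I|/(2k)\rfloor\ge|I|/(4k)$. Then $k\epsilon(m)\le4A$, and (5) gives the claim. If $k=0$ or $|I|<4$, it follows from $\phi\ge0$. The second statement is proved in Appendix C. ■

#### 4.3.2 Example 2: A Game with Infinite Deficit

Let $w(x):=1-1/\ln(e^2/x)$, which decreases from $w(0)=1$ to $w(1)=\frac12$. Take $\Omega=\{0,1\}$ and $\Gamma=[0,1]$. Before rescaling, let

$$\lambda(p,0)=\int_0^p\frac{w(x)}{1-x}\,dx,\qquad\lambda(p,1)=\int_p^1\frac{w(x)}x\,dx.$$

Consider the curve $p\mapsto(e^{-\theta\lambda(p,0)},e^{-\theta\lambda(p,1)})$. The logarithm of its absolute slope has derivative $(\theta w(p)-1)/(p(1-p))$ in $p$. So its part over $[p_0,1]$ is concave, and the game restricted to those predictions is $\theta$-mixable, exactly when $\theta w(p_0)\le1$. In particular, $\eta=1$.

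For $m\ge2$, raise all expert predictions below $m^{-2}$ to $m^{-2}$. This costs at most $2/m$ bits over $m$ rounds. The Aggregating Algorithm for the restricted game then gives $\rho(m)\le w(m^{-2})+2/m$. Hence

$$\epsilon(m)\ge\frac1{2+2\ln m}-\frac2m,$$

and $S(k)$ grows at least logarithmically. In this game the Fixed Share guarantees are optimal to first order, by Corollary 11, but not up to an additive constant.

## 5. Conclusion

The optimality of Fixed Share for adaptive regret extends from the mix loss to mixable games. Any algorithm determines switching rates whose guarantee nearly dominates its own, with an error controlled by the two-expert game. On long intervals this error is always of lower order, and it is bounded exactly when the deficit is finite. For the square loss we also determined the order of the interval length at which optimality up to a constant sets in.

**Open problem.** Our bounds contain additive constants, which we have not optimised. The exact Pareto frontier remains to be found for the square loss, especially on intervals shorter than the square of their guarantee.

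## Appendix A. Unrealisable Guarantees are Witnessed by Sources

We first treat a single round.

**Lemma 16** *If $f:\Omega\to[-\infty,\infty]$ is not a superprediction, there is a Bayes pair $(P,\gamma^*)$ with $\lambda(\gamma^*,\omega)>f(\omega)$ throughout the support of $P$.*

**Proof** If $f(\omega)=-\infty$ for some $\omega$, take the point mass there. Otherwise the open sets $\{\gamma:\lambda(\gamma,\omega)>f(\omega)\}$ cover $\Gamma$. Choose a finite subcover, indexed by a set $\Omega_0$ on which $f$ is finite. The function $\max_{\omega\in\Omega_0}(\lambda(\gamma,\omega)-f(\omega))$ attains a finite minimum $v>0$ at some $\gamma^*$.

Let $\Sigma\subseteq\mathbb R^{\Omega_0}$ consist of the vectors that dominate $\lambda(\gamma,\cdot)$ on $\Omega_0$ for some $\gamma$. It is convex, by mixability and Jensen's inequality. It is disjoint from the open orthant $\{x:x(\omega)<f(\omega)+v\text{ for all }\omega\in\Omega_0\}$. Separating the two sets gives a distribution $P$ on $\Omega_0$ with $\mathbb E_Px\ge\mathbb E_Pf+v$ for all $x\in\Sigma$. Since $\lambda(\gamma^*,\cdot)\le f+v$ on $\Omega_0$, equality holds on the support of $P$.

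Mixing any $\gamma$ with $\gamma_0$, with weights $1-\delta$ and $\delta$, gives a point of $\Sigma$ below $\lambda(\gamma,\cdot)-\log(1-\delta)$. Letting $\delta\to0$ yields $\mathbb E_P\lambda(\gamma,\omega)\ge\mathbb E_Pf+v$. So $(P,\gamma^*)$ is a Bayes pair. ■

**Proof of Lemma 5** Suppose the source exists, and fix an algorithm. In each round, some outcome in the support gives the algorithm at least the loss of the Bayes prediction. Following such outcomes produces a path on which (1) fails.

Conversely, suppose $\phi$ is not realisable. By compactness, its restriction to the subintervals of some $[1,H]$ is not realisable. If $\phi$ is finite only on subintervals of a given $[1,H]$, we take that $H$.

A *position* consists of the data of $t\le H$ rounds, together with numbers in $(-\infty,\infty]$ serving as Learner's losses in those rounds. It is *winning* if some algorithm for the remaining rounds ensures all constraints within $[1,H]$, and *losing* otherwise. The empty position is losing.

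At a losing position with $t<H$, there are expert predictions against which every $\gamma$ leads to a losing position for some outcome. Fix these predictions. Let $f(\omega)$ be the supremum of the losses $\ell$ for which outcome $\omega$ and loss $\ell$ give a winning position, with $\sup\emptyset=-\infty$.

Every loss $\ell<f(\omega)$ is winning, by monotonicity. So is $\ell=f(\omega)$, provided $f(\omega)>-\infty$. Indeed, as $\ell\uparrow f(\omega)$ the sets of winning algorithms are nonempty, closed and nested, and an algorithm in their intersection satisfies the limiting constraints.

It follows that $f$ is not a superprediction. Lemma 16 supplies a Bayes pair whose prediction leads to a losing position for every outcome in the support. Continuing in this way defines a source all of whose paths end in losing positions at time $H$. On each path the Bayes predictions thus violate some constraint, which means that $X_I^n>\phi(I)$. ■

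## Appendix B. The Minimax Regret for Two Experts

**Proof of Lemma 3** Fix $\theta>1$. By maximality of $\eta$, some function $-\frac1\theta\log\sum_iu^i2^{-\theta\lambda(\gamma^i,\cdot)}$ is not a superprediction. Apply Lemma 16 and take expectations. We obtain a Bayes pair $(P,\gamma)$ and a prediction $\gamma'$ among the $\gamma^i$ such that $Z:=\lambda(\gamma,\omega)-\lambda(\gamma',\omega)$ satisfies $\mathbb E_P2^{\theta Z}>1$.

A sum $X$ of $n$ independent copies of $Z$ takes only polynomially many values, while $\mathbb E2^{\theta X}$ grows exponentially in $n$. So $X$ takes some value $x_n$, with probability $p_n$, such that $p_n2^{\theta x_n}\to\infty$. In particular $x_n\to\infty$.

Let $k=\lceil\theta x_n\rceil$, and draw $2^k-1$ batches of $n$ independent outcomes from $P$. One expert always predicts $\gamma$. For each batch, a further expert predicts $\gamma'$ in that batch and $\gamma$ elsewhere. Against these $2^k$ experts, any algorithm has expected regret at least

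$$x_n\big(1-(1-p_n)^{2^k-1}\big)=(1-o(1))x_n.$$

A binary tree of minimax two-expert algorithms has regret at most $k\sup_m\rho(m)$. Hence $\sup_m\rho(m)\ge1/\theta$. Now let $\theta\downarrow1$. ■

**Proof of Lemma 14** We adapt the mutual information argument of universal coding. Scale $v$ so that $\sum_\omega v(\omega)^2/P_0(\omega)=1$. Choose $A$ and an integer $t_0\ge1$ such that, for $|s|\le2/\sqrt{t_0}$, the distribution $P_s$ has the same support as $P_0$ and $|F''(s)|\le A|s|^\kappa$. Put $M=m+t_0$ and $s_t=2/\sqrt{M-t}$ for $1\le t\le m$.

Draw a uniform sign $\xi$. Given $\xi$, draw the outcomes independently, with $\omega_t\sim P_{\xi s_t}$. The two experts play Bayes predictions for $P_{s_t}$ and $P_{-s_t}$. Let $w_t$ be the posterior probability of $\xi=1$ after $t$ rounds, and put $V_t=2\sqrt{w_t(1-w_t)}$. Using $\sqrt{1-x}\le1-x/2$,

$$\mathbb EV_t=\prod_{i\le t}\sum_\omega\sqrt{P_{s_i}(\omega)P_{-s_i}(\omega)}\le\exp\Big(-\frac12\sum_{i\le t}s_i^2\Big)\le\Big(\frac{M-t}M\Big)^2.$$

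Condition on the outcomes before round $t$, and write $w=w_{t-1}$. Then $\omega_t$ has law $P_{(2w-1)s_t}$, and Learner's expected loss is at least the Bayes risk of that law. So the expected regret to expert $\xi$ in this round is at least the conditional mutual information of $\xi$ and $\omega_t$, minus

$$F((2w-1)s_t)-wF(s_t)-(1-w)F(-s_t).$$

By Taylor's theorem, this last expression is at most $2Aw(1-w)s_t^{2+\kappa}\le AV_{t-1}s_t^{2+\kappa}$.

The expected mutual informations sum to $1-\mathbb E\,\mathrm{Ent}(w_m,1-w_m)$. The standard bound $\mathrm{Ent}(w,1-w)\le2\sqrt{w(1-w)}$ now gives

$$\epsilon(m)\le\Big(\frac{t_0}M\Big)^2+A\sum_{t=1}^ms_t^{2+\kappa}\Big(\frac{M-t+1}M\Big)^2=O(M^{-\kappa/2}).\qquad■$$

## Appendix C. The Square-root Threshold is Sharp

We prove the second statement of Corollary 15. The idea is that a learning rate slightly above $\eta$ costs little on short intervals.

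*A moment bound.* We claim that there is a constant $B>0$ such that, for the rescaled square loss, every Bayes pair $(P,p)$ and every $\gamma'$,

$$\mathbb E_P2^{\theta(\lambda(p,\omega)-\lambda(\gamma',\omega))}\le2^{B(\theta-1)^2}\qquad(1\le\theta\le2). \tag{9}$$

Here $p$ is the mean of $P$. Put $s=4\theta(\gamma'-p)\in[-8,8]$. The natural logarithm of the left-hand side is $\Lambda(s)-s^2/(8\theta)$, where $\Lambda(s)=\ln\mathbb E_Pe^{s(\omega-p)}$. By convexity, symmetry and continuity, we may assume that $P$ is supported on $\{0,1\}$, that $s\ge0$ and that $0<p<1$. With $z=\ln\frac p{1-p}$,

$$\Lambda(s)=\frac14\int_0^s(s-x)\Big(1-\tanh^2\frac{x+z}2\Big)dx.$$

The points $x\in[0,s/2]$ with $|x+z|\ge s/8$ have measure at least $s/4$. Hence

$$\Lambda(s)\le\frac{s^2}8-\frac{s^2}{32}\tanh^2\frac s{16}\le\frac{s^2}8-cs^4$$

for an absolute constant $c>0$. Therefore $\Lambda(s)-s^2/(8\theta)\le(\theta-1)s^2/8-cs^4\le(\theta-1)^2/(256c)$, which proves (9).

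*A realisable guarantee.* Fix $A>0$ and an integer $L\ge1$. Put

$$\theta=1+L^{-1/2},\qquad T=2^{\lceil A\sqrt L\rceil},\qquad R=\log(4NT).$$

For intervals starting in $[1,T]$, let $\phi(I)=(R+B)/\theta$ if $|I|=L$, and $\phi(I)=R$ otherwise. Let $\phi=\infty$ on all other intervals.

Consider any source, expert and starting time. By Fact 4 and Ville's maximal inequality, the gain ever exceeds $R$ with probability at most $2^{-R}$. By (9) and Markov's inequality, the gain over $L$ rounds exceeds $(R+B)/\theta$ with probability at most $2^{-R}$. So some gain exceeds $\phi$ with probability at most $2NT2^{-R}=1/2$. By Lemma 5, $\phi$ is realisable.

*No Fixed Share matches it.* Suppose (8) holds with a constant $C$ and with $f(L)/\sqrt L\to\infty$. For fixed $A$ and large $L$, we have $f(L')>R+B+C$ for all $L'\ge L$. So some $\alpha$ satisfies $\psi_\alpha(I)\le\phi(I)+C$ whenever $|I|\ge L$.

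Since $(R+B)/\theta\le R+B-A/2$, the intervals of length $L$ force

$$\alpha_s\ge2^{A/2-B-C-3}/T\qquad\text{for all } s\le T.$$

By (4), some $t\le T/2$ has $\psi_\alpha([t,T/2])\ge\log((N-1)T/2)\ge R-4$. Consequently,

$$R+C\ge\psi_\alpha([t,T+L])\ge R-4+\sum_{s=T/2+1}^T\alpha_s\ge R-4+2^{A/2-B-C-4}.$$

This is false once $A$ is large enough. ■
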